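\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A tapered subsampling method for model-free feature screening with interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many entries of a data matrix must be read to find $s$ active features among $p$, when no regression model is assumed and features may act only through interactions. Each active feature is assumed to have importance at least $\tau\in[1/p,1/s]$, counted over interactions up to a fixed order $k$. The features are either independent with arbitrary laws, or Gaussian with an unknown well-conditioned covariance and $p\ge s^{2k}$. We give a polynomial-time method that recovers the active set from
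$$p\,s^{\max\{(k-1)/2,\;k-2\}}/\tau$$
entries, up to logarithmic factors. For $k\le3$, $s\le p/10$ and $s\tau$ below a small constant, this cost is minimax optimal up to logarithms among all adaptive algorithms, whatever their running time. For larger $k$, when also $\log^3p\le s\le\sqrt{p/2}$, we prove matching bounds in two restricted frameworks: low-degree polynomials of nonadaptively chosen entries, and adaptive statistical queries. In both frameworks, methods that read whole rows need about $ps^{k-1}/\tau$ entries, which is polynomially more in $s$ for every $k\ge2$. For independent features, our method chooses all its entries before seeing any data.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many large studies, obtaining the data is a major expense: each entry must be measured, computed or fetched from storage. Most of these entries belong to features unrelated to the response. It is natural to ask how few are needed to identify the features that matter.

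Sure independence screening (SIS, \citealt{fan}) ranks features by their marginal correlation with the response. \citet{ouyang} noted that it need not read the whole matrix. Their BanditSIS algorithm alternates between enlarging a subsample and discarding weak features. Under a gap condition, it lowers the cost for an $n\times p$ matrix from $O(np)$ to $O(\sqrt n\,p)$. They leave nonlinear and model-free screening for future work, and give no lower bound.

Model-free marginal utilities are available \citep{zhu,lizhong}, but they can miss interactions entirely. If $Y=X_1X_2$ for independent random signs, every single feature is independent of $Y$. Methods for interactions use heredity \citep{hao}, inverse regression \citep{jiang}, transformed marginal statistics \citep{kong} or fast search over pairs \citep{thanei}. Sample-size thresholds are known for nonparametric selection without computational constraints \citep{comminges}, and for efficient learning of sparse single-index models \citep{chenwu}. Budgets on individual entries have been studied for linear regression \citep{hazan,saad} and for detecting correlations \citep{castro}. To our knowledge, the number of entries needed for screening with general interactions was unknown, even for pairs.

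We propose TaperSIS, which reads a few random columns on many rows and many columns on few rows. Active features found in the long columns then help to detect those in shorter columns. Let $s$ bound the number of active features, let $k$ be the order of interaction considered, and let $\tau$ bound their importance from below. The paper makes three contributions, whose exact parameter ranges are given in Section~\ref{sec:theory}.
\begin{itemize}
\item TaperSIS recovers the active set in polynomial time from about $ps^{\gamma_k}/\tau$ entries, where $\gamma_k=\max\{(k-1)/2,\,k-2\}$. It needs no heredity, marginal signal or index structure. It covers independent features of any type, and well-conditioned Gaussian features with unknown covariance when $p\ge s^{2k}$.
\item Every adaptive algorithm needs about $ps^{(k-1)/2}/\tau$ entries in the worst case, even to discard half of the features safely. This settles the minimax cost, up to logarithms, for two-way and three-way interactions.
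\item In the low-degree and statistical query frameworks, about $ps^{k-2}/\tau$ entries are necessary, and about $ps^{k-1}/\tau$ if whole rows are read.
\end{itemize}

Table~\ref{tab} collects the rates. For independent features and $k\le3$, a pattern of entries chosen in advance is nearly minimax optimal. Bandit-style adaptivity can therefore save only logarithmic factors there.

\begin{table}[ht]
\centering
\caption{Number of entries read, up to logarithmic factors. ``Restricted'' refers to the frameworks of Theorems~\ref{thm:ld} and~\ref{thm:sq}.}\label{tab}
\begin{tabular}{cccc}
\toprule
Order & TaperSIS & Matching lower bound & Whole rows (restricted)\\
\midrule
$k=1$ & $p/\tau$ & all algorithms & $p/\tau$\\
$k=2$ & $p\sqrt s/\tau$ & all algorithms & $ps/\tau$\\
$k=3$ & $ps/\tau$ & all algorithms & $ps^2/\tau$\\
$k\ge4$ & $ps^{k-2}/\tau$ & restricted & $ps^{k-1}/\tau$\\
\bottomrule
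\end{tabular}
\end{table}

Section~\ref{sec:background} defines the problem and explains the idea. Section~\ref{sec:method} gives the method, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Material that follows.

\section{Background}\label{sec:background}

\subsection{Model-Free Screening}

The rows of the data are independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$. The law of $Y$ given $X$ depends only on the features in an active set $\M_*\subset[p]=\{1,\dots,p\}$, and is otherwise arbitrary. The \emph{cost} of a method is the number of entries it reads, responses included. We fix $k\ge1$ and define the importance $I_j$ of feature $j$ for two designs.

\paragraph{Independent design.} The features are independent, with unknown and possibly different laws. Choose kernels for $Y,X_1,\dots,X_p$, with feature maps $\phi_0,\phi_1,\dots,\phi_p$ into the unit balls of separable Hilbert spaces. For $T\subset[p]$ with $1\le|T|\le k$, put
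\begin{equation}\label{eq:w}
\theta_T=\E\Big[\phi_0(Y)\otimes\bigotimes_{j\in T}\{\phi_j(X_j)-\E\phi_j(X_j)\}\Big],\qquad w_T=\|\theta_T\|^2,\qquad I_j=\sum_{T\ni j}w_T .
\end{equation}
We call $w_T$ the \emph{weight} of $T$. For $|T|=1$ it is the Hilbert--Schmidt independence criterion \citep{gretton}. For $|T|=2$ it is the Lancaster interaction measure \citep{sejdinovic}.

In the \emph{binary design}, the features are uniform signs, $Y\in\{-1,1\}$, and all the maps are the identity. Then $w_T=(\E YX^T)^2$, where $X^T=\prod_{j\in T}X_j$, and $I_j$ is the usual degree-$k$ influence of feature $j$.

\paragraph{Gaussian design.} Here $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown with eigenvalues in $[1/\kappa,\kappa]$. The response is real, with $\E Y^4\le1$. Let $\Pol(A)$ be the space of polynomials of degree at most $k$ in the features in $A$. We use the loss in fit from leaving out feature $j$:
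$$I_j=\min_{g\in\Pol([p]\setminus\{j\})}\E(Y-g)^2-\min_{g\in\Pol([p])}\E(Y-g)^2 .$$

Both designs allow interactions of order above $k$; these just do not count towards $I_j$. Throughout, $L=\log p$. Positive constants $c,C$ depend only on $k$ and $\kappa$, and $p$ exceeds such a constant. The notation $\Ot(\cdot)$ hides a factor $L^C$.

\subsection{Motivation}

Suppose that all $k$-subsets of $s$ active features have the same weight, about $\tau/s^{k-1}$. One interaction becomes visible after about $s^{k-1}/\tau$ rows, and reading these rows in full costs $ps^{k-1}/\tau$. However, a random fraction of order $1/s$ of the columns already contains a few active features. Finding those costs only $ps^{k-2}/\tau$.

Now suppose that we know the active features within a random fraction $\pi$ of the columns. Another active feature shares weight about $\tau\pi^{k-1}$ with them, spread over $N\approx(s\pi)^{k-1}$ sets. A sum of $N$ squared means with total $w$ can be detected from about $\sqrt N/w$ rows, as in high-dimensional mean testing \citep{chenqin}. Doubling $\pi$ therefore costs about
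$$p\pi\,(s/\pi)^{(k-1)/2}/\tau .$$
The maximum over $1/s\le\pi\le1$ is $ps^{\gamma_k}/\tau$. The last doubling dominates when $k<3$, and the first when $k>3$.

Several ingredients have precedents. Sampling coordinates unevenly helps to detect sparse correlations \citep{castro} and planted cliques \citep{mardia}. Hyperband \citep{hyperband} divides a budget between wide and deep samples. Growing a solution from a seed underlies spatially coupled compressed sensing \citep{krzakala} and the max-cut algorithm of \citet{mathieu}. Here the growth must reach every active feature, for an unknown and arbitrarily irregular system of interactions.

\section{Method}\label{sec:method}

We first describe how to estimate $w(\T)=\sum_{T\in\T}w_T$ for a family $\T$ of sets. In the independent design, take two rows $(X,Y)$ and $(X',Y')$ and form
\begin{equation}\label{eq:W}
W=\Big(\phi_0(Y)\otimes\bigotimes_{j\in T}\{\phi_j(X_j)-\phi_j(X_j')\}\Big)_{T\in\T}.
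\end{equation}
Average $W$ over each of two independent batches of $\lceil C\sqrt{|\T|}/\eta\rceil$ pairs of rows, and take the inner product of the two averages. This needs only kernel evaluations. Take the median over $O(L)$ repetitions, and replace it by zero if it is below $3\eta/4$. We call the result the \emph{estimate at resolution $\eta$}.

Next we choose the entries. Let $H=\lceil\log_2s\rceil$ and $\pi_l=2^{l-H}$ for $0\le l\le H$. Draw independent uniform variables $\xi_1,\dots,\xi_p$ on $[0,1]$, and put $R_l=\{j:\xi_j\le\pi_l\}$. The response and the columns in $R_l$ are read on two fresh blocks of
\begin{equation}\label{eq:nl}
n_l=\Big\lceil \frac{L^C}{\tau}\max\Big\{\frac{s^{k-2}}{\pi_l},\ \Big(\frac{s}{\pi_l}\Big)^{(k-1)/2}\Big\}\Big\rceil
\end{equation}
rows each. The remaining parameters are
$$\tau_1=\frac{\tau}{k(1+k\log s)},\qquad K=CL,\qquad \eta_l=\frac{\tau_1\pi_l}{2Ks^{k-2}},\qquad \Xi=\frac{60(H+1)^2\tau}{\tau_1}.$$

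Algorithm~\ref{alg} has a seeding stage, which examines interactions one at a time, and a growth stage, which pools them. An aborted run returns its starting set.

\begin{algorithm}[ht]
\caption{One run of TaperSIS}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $k$, $s$, $\tau$ and a starting set $A$
\STATE Draw $R_0,\dots,R_H$. Abort if some $|R_l|>\Xi p\pi_l$. Set $\M\leftarrow A$.
\FOR{$l=0,\dots,H$ (seeding)}
\STATE For each $T\subset R_l$ with $1\le|T|\le k$, compute the estimate $\widehat w_T$ at resolution $\eta_l$.
\STATE Add to $\M$ each $j$ with $\sum_{T:\,j\in T\subset R_l}\pi_l^{1-|T|}\widehat w_T\ge\tau_1/4$.
\ENDFOR
\FOR{$l=1,\dots,H$ (growth)}
\STATE Set $B\leftarrow\M\cap R_{l-1}$. Abort if $|B|>\Xi s\pi_{l-1}$.
\STATE For each $j\in R_l\setminus\M$ and $1\le t\le k$, estimate the weight of the family $\{\{j\}\cup U:U\subset B,\ |U|=t-1\}$ at resolution $\tau_1\pi_{l-1}^{t-1}/2$.
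\STATE Add to $\M$ each $j$ for which one of these estimates is nonzero.
\ENDFOR
\STATE Abort if $|\M|>\Xi s$. Otherwise {\bf return} $\M$.
\end{algorithmic}
\end{algorithm}

In the independent design, TaperSIS returns the union of $\lceil2\log_2p\rceil$ independent runs with $A=\emptyset$. The entries to be read depend only on the variables $\xi_j$.

In the Gaussian design, correlation can hide an active feature, so we iterate on residuals, in the spirit of iterated SIS \citep{fan}. Each phase fits a polynomial to the selected features and applies Algorithm~\ref{alg} to the residual. A final fit removes inactive features. Section~\ref{s:gauss} specifies these steps.

The block size \eqref{eq:nl} suffices for all the estimates, because the growth stage uses $|B|\le\Xi s\pi_{l-1}$. Since $1/(2s)<\pi_l\le1$, we have $n_l=\Ot(s^{k-1}/\tau)$ and $\pi_ln_l=\Ot(s^{\gamma_k}/\tau)$. For $s\le p$, one run thus uses
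\begin{equation}\label{eq:cost}
\Ot(s^{k-1}/\tau)\text{ rows}\qquad\text{and}\qquad\Ot(ps^{\gamma_k}/\tau)\text{ entries}.
\end{equation}
Its running time is $(p/\tau)^{O(k)}$. We do not claim time linear in the cost; the problem contains learning a noisy parity of $k$ bits, for which no such algorithm is known when $k\ge2$.

\section{Theoretical Results}\label{sec:theory}

We use two conditions, in which $s$ and $\tau$ are known.
\begin{itemize}
\item Condition 1. $|\M_*|\le s$, where $s\ge2$.
\item Condition 2. $I_j\ge\tau$ for every $j\in\M_*$, where $1/p\le\tau\le1/s$.
\end{itemize}
Condition 2 replaces the usual lower bound on marginal correlations. A feature may meet it through one strong interaction or through many weak ones. The restriction $\tau\le1/s$ is mild, because $\sum_jI_j\le C$ in both designs.

Call nonnegative weights $(w_T)_{1\le|T|\le k}$ \emph{estimable} if, for every family $\T$, there is a random vector $W$ with
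\begin{equation}\label{eq:mom}
\|\E W\|^2=w(\T),\qquad \E\ip{\E W}{W}^2\le Cw(\T),\qquad \E\ip{W}{\widetilde W}^2\le C|\T|.
\end{equation}
Here $\widetilde W$ is an independent copy of $W$. The vector must be computed from two rows, using only the response, the columns appearing in $\T$ and the starting set.

\begin{lemma}[Estimation of pooled weights]\label{lem:est}
The weights \eqref{eq:w} are estimable through \eqref{eq:W}. For any estimable weights, the estimate $\widehat w$ of $w=w(\T)$ at resolution $\eta$ satisfies, with probability at least $1-p^{-k-4}$,
\begin{equation}\label{eq:acc}
\widehat w\le 3w/2,\qquad \widehat w=0\ \text{ if }w<\eta/2,\qquad \widehat w\ge3w/4\ \text{ if }w\ge\eta .
\end{equation}
\end{lemma}

The main upper bound gives exact recovery, and hence the sure screening property.

\begin{theorem}[Exact recovery]\label{thm:main}
Under Conditions 1--2, TaperSIS runs in polynomial time, reads $\Ot(ps^{\gamma_k}/\tau)$ entries and returns $\M_*$ with probability at least $1-1/p$, in each of the following cases:
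\begin{itemize}
\item[(a)] the independent design, where it uses $\Ot(s^{k-1}/\tau)$ rows and chooses its entries nonadaptively;
\item[(b)] the Gaussian design with $p\ge s^{2k}$, where it uses $\Ot(s^{2k-1}/\tau)$ rows.
\end{itemize}
\end{theorem}

For independent features, a guarantee remains when both conditions are dropped. Call $D\subset[p]$ a \emph{$\tau$-core} if $\sum_{T:\,j\in T\subset D}w_T\ge\tau$ for each $j\in D$. A union of $\tau$-cores is a $\tau$-core, so there is a largest one.

\begin{corollary}[Screening without sparsity]\label{cor:core}
Consider the independent design with any response, and let $0<\tau\le1$. TaperSIS with $s=\min\{p,\lceil2k/\tau\rceil\}$ reads $\Ot(p\tau^{-1-\gamma_k})$ entries and returns $\Ot(1/\tau)$ features. With probability at least $1-1/p$, these include the largest $\tau$-core.
\end{corollary}

The next bound allows unlimited rows and computation. The algorithm may choose each entry using everything it has seen. In particular, it may select rows according to their other features.

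\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
Let $k+2\le s\le p/10$ and $1/p\le\tau\le c/s$. Suppose that an algorithm reads at most $Q$ entries and returns at most $p/2$ features. Suppose that these contain $\M_*$ with probability at least $3/4$, for every law in the binary design satisfying Conditions 1--2. Then
$$Q\ge \frac{c\,p\,s^{(k-1)/2}}{\tau L^{k/2}} .$$
The same holds in the Gaussian design with $\Sigma=I$.
\end{theorem}

For $k\le3$ we have $\gamma_k=(k-1)/2$. Wherever both theorems apply, the minimax cost is therefore $ps^{(k-1)/2}/\tau$ up to logarithms, and it is attained in polynomial time.

For $k\ge4$ the seeding term dominates. We give two kinds of evidence that efficient methods cannot avoid it. For the rest of this section, take the binary design with
\begin{equation}\label{eq:range}
L^3\le s\le\sqrt{p/2},\qquad 1/p\le\tau\le c/s .
\end{equation}
Let $a$ be the largest odd integer not exceeding $s/k$. A \emph{placement} $S$ consists of disjoint blocks $S_1,\dots,S_k$ of $a$ features each. It defines a law by
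\begin{equation}\label{eq:hard}
\E(Y\mid X)=g_S(X)=b\prod_{i=1}^k\operatorname{sign}\Big(\sum_{j\in S_i}X_j\Big),\qquad b^2=2^ks\tau\le1/4 .
\end{equation}
These laws satisfy Conditions 1--2. Exact recovery must distinguish them from the null law $\PP_0$, under which $Y$ is an independent sign and $\M_*=\emptyset$. The first result uses the low-degree framework \citep{kunisky}, applied to a pattern of entries as in \citet{mvw}.

\begin{theorem}[Low-degree bound]\label{thm:ld}
Assume \eqref{eq:range}. Fix a set $\Omega$ of at most $Q$ entries and an integer $r\ge1$, and draw $S$ uniformly. If $Q\le cps^{k-2}/(\tau r^k)$, there is an event $\mathcal G$ determined by $S$, with probability at least $0.9$, such that
$$|\E(F\mid\mathcal G)-\E_0F|\le0.1\,(\operatorname{var}_0F)^{1/2}$$
for every polynomial $F$ of degree at most $r$ in the entries in $\Omega$. If $\Omega$ consists of whole rows, this holds for all $Q\le cps^{k-1}/(\tau r^k)$.
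\end{theorem}

To cover adaptive reading, we attach prices to the statistical queries of \citet{feldman}. A \emph{subsample} consists of a size $m\ge1$ and a randomized rule for reading a row. The rule sees the response and then reads features one at a time, adaptively. Its \emph{price} is $m$ times the expected number of entries read in a row. A \emph{query} is a $[0,1]$-valued function of the rule's observations and random choices. If its mean is $\mu$, it receives an adversarial answer within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$ of $\mu$. Subsamples and queries may depend on earlier answers, and queries are free.

\begin{theorem}[Statistical query bound]\label{thm:sq}
Assume \eqref{eq:range}. Suppose that a method makes at most $p^L$ queries and returns at most $p/2$ features. Suppose that these contain $\M_*$ with probability at least $3/4$, for every law \eqref{eq:hard} and all valid answers. Then, in the worst case, its total price is at least $cps^{k-2}/(\tau L^{2k})$, and its largest subsample has size at least $cs^{k-1}/(\tau L^{2k})$.
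\end{theorem}

The second conclusion matches the number of rows in Theorem~\ref{thm:main}(a). Neither framework contains all polynomial-time algorithms. For example, our pooled statistic is a low-degree polynomial in the binary design, but it is not a statistical query. This is why we give both bounds.

\section{Conclusion}\label{sec:conclusion}

For the designs and parameter ranges above, we have determined the minimax number of entries for model-free screening with interactions up to order three, within logarithmic factors. A tapered subsample attains it in polynomial time. For higher orders, optimality is proved only in restricted frameworks. Our analysis is theoretical, and we have not optimized the logarithmic factors. Practical tuning, unknown $s$ and $\tau$, and dependent non-Gaussian features remain to be studied.

\appendix
\section*{Supplementary Material}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

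We use the following standard facts.

\emph{Hypercontractivity} \citep[Chapters 9 and 11]{odonnell}. A polynomial $F$ of degree $r$ in independent uniform signs, or in jointly Gaussian variables, satisfies $\|F\|_q\le(q-1)^{r/2}\|F\|_2$ for $q\ge2$. A function $\chi$ of such signs, with homogeneous parts $\chi_l$, satisfies $\sum_l\rho^l\|\chi_l\|_2^2\le\|\chi\|_{1+\rho}^2$ for $0\le\rho\le1$.

\emph{Majority} \citep[Chapter 5]{odonnell}. For odd $a$, the majority of $a$ uniform signs has squared correlation at least $1/(2a)$ with each of them.

\emph{Janson's inequality} \citep[Theorem 2.14]{jlr}. Let $R$ contain each element of a ground set independently, and let $Z$ count the members of a given family that lie in $R$. Then $\PP(Z\le\E Z/2)\le\exp\{-(\E Z)^2/(8\bar\Delta)\}$. Here $\bar\Delta$ sums $\PP(U\cup U'\subset R)$ over ordered intersecting pairs of members, including equal ones.

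\subsection{Proof of Lemma~\ref{lem:est}}\label{s:est}

Put $\delta_j=\phi_j(X_j)-\phi_j(X'_j)$ and $\delta_T=\bigotimes_{j\in T}\delta_j$. Averaging \eqref{eq:W} over $X'$ first shows that $\E W=(\theta_T)_{T\in\T}$. The $\delta_j$ are independent and centered, with $\E\|\delta_j\|^2\le2$. Regard $\theta_T$ as a Hilbert--Schmidt operator into the space of $\phi_0$. Terms indexed by different sets are then orthogonal, so
\begin{align*}
\E\ip{\E W}{W}^2&\le\E\Big\|\sum_{T\in\T}\theta_T\delta_T\Big\|^2\le2^kw(\T),\\
\E\ip{W}{\widetilde W}^2&\le\E\Big(\sum_{T\in\T}\prod_{j\in T}\ip{\delta_j}{\widetilde\delta_j}\Big)^2\le4^k|\T| .
\end{align*}
This proves \eqref{eq:mom}.

Under \eqref{eq:mom}, let $\Gamma$ be the covariance operator of $W$. Since $0\preceq\Gamma\preceq\E(W\otimes W)$, we have $\operatorname{tr}\Gamma^2\le\E\ip{W}{\widetilde W}^2$. The inner product of two independent averages of $m$ copies has mean $w$ and variance
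$$\frac{2\ip{\E W}{\Gamma\,\E W}}{m}+\frac{\operatorname{tr}\Gamma^2}{m^2}\le C\Big(\frac wm+\frac{|\T|}{m^2}\Big).$$
For our batch size, Chebyshev's inequality bounds its error by $\max(w,\eta)/4$ with probability $3/4$. The median has this accuracy with probability $1-p^{-k-4}$. Thresholding at $3\eta/4$ gives \eqref{eq:acc}. \qed

\subsection{Analysis of one run}

\begin{proposition}\label{prop}
Let $(w_T)$ be estimable, let $0<\tau\le1$, and put $\omega_j=\sum_{T\ni j}w_T$. Suppose that
$$s_0:=\sum_{j\notin A}\min\{1,\omega_j/\tau\}\quad\text{satisfies}\quad|A|+s_0\le s,\qquad 2\le s\le p.$$
Let $D$ be disjoint from $A$, with $\sum_{T:\,j\in T\subset A\cup D}w_T\ge\tau$ for every $j\in D$.

With probability at least $1/2$, the output of Algorithm~\ref{alg} contains $D$ and has at most $\Xi s_0$ features outside $A$. With probability at least $1-p^{-3}$, it contains no $j\notin A$ with $\omega_j=0$.
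\end{proposition}

\begin{proof}
Each family is chosen independently of the rows used to estimate its weight. By Lemma~\ref{lem:est}, all estimates satisfy \eqref{eq:acc} with probability at least $1-p^{-3}$. We work on this event.

\emph{Step 1: few features are selected.} Define
$$Z_{j,l}=\sum_{T\ni j,\ T\setminus\{j\}\subset R_l}\pi_l^{1-|T|}w_T .$$
It has mean $\omega_j$ and does not depend on $\xi_j$. Call $j\notin A$ \emph{eligible} if $\max_lZ_{j,l}\ge\tau_1/6$. By \eqref{eq:acc}, both stages add only eligible features. This proves the last assertion.

By Markov's inequality, $j$ is eligible with probability at most
$$\min\Big\{1,\frac{6(H+1)\omega_j}{\tau_1}\Big\}\le\frac{\Xi}{10(H+1)}\min\{1,\omega_j/\tau\}.$$
So the expected number of features in $R_l$ that are eligible or in $A$ is at most $\Xi s\pi_l/\{10(H+1)\}$. Markov's inequality now shows that each of the following fails with probability at most $0.1$:
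\begin{itemize}
\item for every $l$, this number is at most $\Xi s\pi_l$;
\item for every $l$, $|R_l|\le\Xi p\pi_l$;
\item at most $\Xi s_0$ features are eligible.
\end{itemize}
When all three hold, the run does not abort and adds at most $\Xi s_0$ features.

\emph{Step 2: each feature has a scale.} Note that $|A\cup D|\le s$. Fix $j\in D$. For some $t\le k$, the sets of size $t$ with $j\in T\subset A\cup D$ have total weight at least $\tau/k$. There are at most $s^{k-1}$ of them. Sort their weights and compare with the harmonic series. For some $N\le s^{k-1}$, we obtain a family $\T_j$ of $N$ such sets, each of weight at least $\tau_1/N$.

Let $l_j$ be the least $l$ with $N\pi_l\ge Ks^{k-2}$, or $H$ if there is none. By minimality, and because $N\pi_0\le s^{k-2}$, we have $N\pi_{l_j}\le2Ks^{k-2}$. Equivalently,
\begin{equation}\label{eq:res}
\tau_1/N\ge\eta_{l_j}.
\end{equation}

\emph{Step 3: sampling preserves the family from that scale on.} We claim that, with probability at least $0.9$,
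\begin{equation}\label{eq:count}
\#\{T\in\T_j:T\setminus\{j\}\subset R_l\}\ge N\pi_l^{t-1}/2\qquad\text{for all }j\in D,\ l\ge l_j,
\end{equation}
where $N$ and $t$ depend on $j$. This is automatic if $t=1$ or $l=H$. Otherwise put $u=t-1$ and $\pi=\pi_l$, so that $N\pi\ge Ks^{u-1}$. The count has mean $N\pi^u$. A given set $T\setminus\{j\}$ meets at most $\binom uis^{u-i}$ of these sets in exactly $i$ elements. As $s\pi\ge1/2$,
$$\frac{\bar\Delta}{(N\pi^u)^2}\le\sum_{i=1}^u\binom ui\frac{s^{u-i}}{N\pi^i}=\frac{s^{u-1}}{N\pi}\sum_{i=1}^u\binom ui(s\pi)^{1-i}\le\frac{3^k}{K}.$$
Janson's inequality and a union bound over $j$ and $l$ prove the claim.

\emph{Step 4: induction.} The events of Steps 1 and 3, together with accuracy of all estimates, have probability above $1/2$. Assume that they hold.

If $j\in D\cap R_{l_j}$, then \eqref{eq:acc}, \eqref{eq:res} and \eqref{eq:count} make its seeding score at level $l_j$ at least $3\tau_1/8$. So $j$ is selected during seeding. In particular, seeding selects all of $D\cap R_0$.

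Suppose that $D\cap R_{l-1}$ has been selected before growth step $l$, and that $j\in D\cap R_l$ has not. Then $j\notin R_{l_j}$, so $l-1\ge l_j$. Also $B\supset(A\cup D)\cap R_{l-1}$. By \eqref{eq:count} at level $l-1$, the family tested for $j$ and $t$ has weight at least $\tau_1\pi_{l-1}^{t-1}/2$. Its estimate is nonzero, so $j$ is selected. Since $R_H=[p]$, the run finds all of $D$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:core}}

An inactive feature is independent of the response and the other features jointly. Hence $w_T=0$ unless $T\subset\M_*$. Proposition~\ref{prop} applies with $A=\emptyset$ and $D=\M_*$. The union of the runs fails to contain $\M_*$ with probability at most $p^{-2}$, and contains an inactive feature with probability $O(Lp^{-3})$. The resource bounds follow from \eqref{eq:cost}.

For the corollary, put $\psi_T=\bigotimes_{j\in T}\{\phi_j(X_j)-\E\phi_j(X_j)\}$, so that $\E\|\psi_T\|^2\le1$. The orthogonality used in Section~\ref{s:est} gives
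$$\sum_Tw_T=\E\Big\langle\phi_0(Y),\sum_T\theta_T\psi_T\Big\rangle\le\Big(\sum_Tw_T\Big)^{1/2}.$$
Thus $\sum_Tw_T\le1$ and $s_0\le\min\{p,k/\tau\}$. Apply the proposition with $D$ the largest $\tau$-core. Each run returns at most $\Xi s$ features. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{s:gauss}

\paragraph{Wick coordinates.} For a tuple $\alpha=(j_1,\dots,j_t)$ with $0\le t\le k$, repeats allowed, define
$$h_\alpha(X)=\E_{X'}\prod_{v=1}^t(X_{j_v}+\mathrm iX'_{j_v}),$$
where $X'$ is an independent copy of $X$. These are the Wick products \citep[Chapter 3]{janson}. Each $g\in\Pol(A)$ has a unique expansion $\sum_\alpha\Theta_\alpha h_\alpha$, with symmetric tensors $\Theta_0,\dots,\Theta_k$ supported on tuples from $A$. Moreover,
\begin{equation}\label{eq:wick}
\|g\|_2^2=\sum_tt!\,\ip{\Theta_t}{\Sigma^{\otimes t}\Theta_t}\asymp\sum_\alpha\Theta_\alpha^2,
\end{equation}
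where $\asymp$ means equality up to constant factors. Let $\Pi_A$ be the orthogonal projection onto $\Pol(A)$. By duality, every square-integrable $V$ satisfies
\begin{equation}\label{eq:dual}
\sum_{\alpha\text{ from }A}(\E Vh_\alpha)^2\asymp\|\Pi_AV\|_2^2 .
\end{equation}

Put $f=\Pi_{[p]}Y$ and $\mathcal E(A)=\|f-\Pi_AY\|_2^2\le1$. Conditional expectation given $X_{\M_*}$ maps $\Pol([p])$ into $\Pol(\M_*)$. As $\E(Y\mid X)$ depends only on $X_{\M_*}$, it follows that $f\in\Pol(\M_*)$.

By \eqref{eq:wick}, $\mathcal E(A)$ is comparable to the sum of the squared coefficients of $f$ over tuples not from $A$. Also $I_j=\mathcal E([p]\setminus\{j\})$, and each tuple involves at most $k$ features. Therefore
\begin{equation}\label{eq:missing}
\mathcal E(A)\ge c\,d\,\tau,\qquad d=|\M_*\setminus A| .
\end{equation}

\paragraph{Fitting.} Let $N=\dim\Pol(A)\le(|A|+1)^k$, and fix a small constant $\varepsilon\le1/16$. Fit $\widehat g\in\Pol(A)$ by least squares on $C\{N^2+N/(\varepsilon\tau)\}$ fresh rows.

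For an orthonormal basis $(e_u)$ of $\Pol(A)$, hypercontractivity bounds both $\E e_u^2e_v^2$ and $\E(Y-\Pi_AY)^2e_u^2$ by $C$. By Markov's inequality, two things hold with probability at least $0.9$. The empirical Gram matrix is within $1/2$ of the identity in operator norm, and the empirical mean of $((Y-\Pi_AY)e_u)_u$ has squared norm at most $\varepsilon\tau/4$. We then call the fit \emph{good}. A good fit satisfies $\|\widehat g-\Pi_AY\|_2^2\le\varepsilon\tau$.

\paragraph{Residual weights.} Given a good fit, define $w_T$ as the sum of $\{\E(Y-\widehat g)h_\alpha\}^2$ over tuples whose set of indices is $T$. For a family $\T$, let $W$ have the coordinates
$$\{Y-\widehat g(X)\}\operatorname{Re}\prod_v(X_{j_v}+\mathrm iX'_{j_v}),$$
one for each tuple whose set of indices lies in $\T$. Then $\|\E W\|^2=w(\T)$.

The vector $Z=X+\mathrm iX'$ is circular Gaussian with covariance $2\Sigma$. Wick's formula gives $\E|\sum_\alpha u_\alpha\prod_vZ_{j_v}|^2\le k!(2\kappa)^k\|u\|^2$ for every real array $u$. Also $\|Y-\widehat g\|_4\le C$. Cauchy--Schwarz and hypercontractivity yield $\E\ip uW^2\le C\|u\|^2$. Since $W$ has at most $C|\T|$ coordinates, \eqref{eq:mom} follows.

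\paragraph{One phase.} Given the current set $A$, fit $\widehat g$. For every power of two $\tau'\in[c\tau,1]$, run Algorithm~\ref{alg} on the residual weights, with threshold $\tau'$, starting set $A$ and size parameter $\min\{p,|A|+Cs\}$. Ignore runs that add more than $C\Xi s$ features. Add the remaining outputs to $A$.

Suppose that $d\ge1$ and the fit is good, and write $\mathcal E=\mathcal E(A)$. By \eqref{eq:dual} and \eqref{eq:missing}, replacing $\widehat g$ by $\Pi_AY$ changes the array $(\E(Y-\widehat g)h_\alpha)_\alpha$ by at most $C\sqrt{\varepsilon\mathcal E}$ in norm. Also $\Pi_{A\cup\M_*}(Y-\Pi_AY)=f-\Pi_AY$, and this function has mean zero. For small $\varepsilon$, \eqref{eq:dual} thus gives a constant $c_1\le1$ with
$$2c_1\mathcal E\le\sum_{T\subset A\cup\M_*}w_T\le\sum_Tw_T\le C\mathcal E .$$
By \eqref{eq:missing}, one of the thresholds satisfies $c_1\mathcal E/(2d)\le\tau'\le c_1\mathcal E/d$.

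Start with $D=\M_*\setminus A$, and repeatedly delete any $j\in D$ with $\sum_{T:\,j\in T\subset A\cup D}w_T<\tau'$. This removes total weight at most $d\tau'$. The final set therefore has $\sum_{T\subset A\cup D}w_T\ge c_1\mathcal E$. Using \eqref{eq:dual} again, with $\varepsilon$ small,
$$\mathcal E(A)-\mathcal E(A\cup D)=\|\Pi_{A\cup D}(Y-\Pi_AY)\|_2^2\ge c_2\mathcal E(A).$$
Moreover $s_0\le k\sum_Tw_T/\tau'\le Cd\le Cs$, so Proposition~\ref{prop} applies to $D$. Hence, while $d\ge1$, each phase multiplies $\mathcal E(A)$ by at most $1-c_2$ with conditional probability at least $0.45$.

\paragraph{Completion.} Start with $A=\emptyset$ and perform $CL$ phases. The quantity $\mathcal E(A)$ never increases, and it is at least $c/p$ while $d\ge1$. So $A\supset\M_*$ at the end, with probability at least $1-p^{-2}$. Throughout, $|A|=\Ot(s)$.

Now fit $\widehat g$ once more. Keep $j\in A$ if the squared empirical distance from $\widehat g$ to $\Pol(A\setminus\{j\})$ is at least $\tau/4$. For a good fit, this squared distance is at most $3\varepsilon\tau/2<\tau/4$ when $j\notin\M_*$. It is at least $(1-\sqrt\varepsilon)^2\tau/2>\tau/4$ when $j\in\M_*$. A majority vote over $CL$ independent fits returns $\M_*$ with probability at least $1-p^{-2}$.

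Since $\tau\le1/s$, all fits and runs together use $\Ot(s^{2k-1}/\tau)$ rows. Reading $A$ on these rows costs $\Ot(s^{2k}/\tau)=\Ot(p/\tau)$. The remaining cost is bounded by \eqref{eq:cost}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The main difficulty is that the algorithm chooses its rows adaptively. The next lemma shows that this helps little.

\begin{lemma}\label{lem:weak}
Let $O\in\mathbb R^n$ be centered Gaussian, with unit variances and correlations $|\rho_{ii'}|\le\rho$ for $i\ne i'$. A rule adaptively reads at most $M$ coordinates. The law of its observations is within total variation $CM\rho\sqrt{\log(2n)}$ of their law under $N(0,I_n)$.
\end{lemma}

\begin{proof}
We may assume that $M\ge1$, that $M\rho\le1/4$, and that the rule is deterministic and repeats no coordinate. Suppose that it has read $o=(o_1,\dots,o_t)$ at indices $i_1,\dots,i_t$. Let $I+E$ be the correlation matrix of these indices, and let $z$ list their correlations with the next index. The next value has conditional law $N(m,1-v)$, where
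$$m=z^\top(I+E)^{-1}o=z^\top o-z^\top(I+E)^{-1}Eo,\qquad v=z^\top(I+E)^{-1}z .$$
Put $V_t=\max_i|\sum_{u\le t,\,i_u\ne i}\rho_{ii_u}o_u|$. Then $|z^\top o|\le V_t$ and $\|Eo\|_\infty\le V_t$. Also $\|z\|_1\le M\rho$ and $\|(I+E)^{-1}\|_{\infty\to\infty}\le2$. Hence $|m|\le2V_t$ and $0\le v\le2M\rho^2\le\rho/2$.

Under $N(0,I_n)$, each sum in $V_t$ is a martingale with standard normal innovations and predictable coefficients bounded by $\rho$. It is sub-Gaussian with variance parameter $M\rho^2$, so $\E V_t^2\le CM\rho^2\log(2n)$. Finally,
$$\mathrm{KL}\{N(0,1)\,\|\,N(m,1-v)\}\le C(m^2+v^2).$$
The chain rule bounds the total divergence by $CM^2\rho^2\log(2n)$. Pinsker's inequality finishes the proof.
\end{proof}

\paragraph{The hard laws.} Let $A$ be a fixed set whose size is the odd member of $\{s-2,s-1\}$. Choose $J$ uniformly outside $A$. Put $N=\binom{|A|}{k-1}\ge cs^{k-1}$ and $\sigma^2=C_0\tau$. Draw the polynomial
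$$g(x)=\sigma N^{-1/2}\sum_{U\subset A,\ |U|=k-1}\zeta_Ux^U$$
with independent standard normal $\zeta_U$. For each row, toss a fair coin. On heads, $Y$ is the majority of $X_A$. On tails, $Y=X_J\operatorname{sign}\{g(X)+G\}$, with a fresh standard normal $G$.

Each feature in $A$ has importance at least $1/(8s)\ge\tau$. For $J$, let $u(t)=2\Phi(t)-1$, where $\Phi$ is the normal distribution function. Cauchy--Schwarz gives, for fixed $g$,
$$I_J\ge\frac{\{\E\,g\,u(g)\}^2}{4\|g\|_2^2}.$$
We have $t\,u(t)\ge c(t^2-t^4)$ and $\|g\|_4^4\le9^k\|g\|_2^4$. So $I_J\ge c\|g\|_2^2$ whenever $\|g\|_2^2\le9^{-k}/2$. The variable $\|g\|_2^2\sim\sigma^2\chi^2_N/N$ lies in $[c\sigma^2,C\sigma^2]$ with probability $0.99$. Choose $C_0$ large, and then the constant in $\tau\le c/s$ small. Conditions 1--2 then hold with probability at least $0.99$. Thus the algorithm retains $J$ with probability above $0.74$.

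\paragraph{Reduction to Lemma~\ref{lem:weak}.} We may assume that $Q\le p^{k+1}$. Since rows are exchangeable, we may also assume that only the first $Q$ rows are touched. For a row $i$ with tails, put
$$O_i=\{g(x_i)+G_i\}/\sqrt{1+\sigma^2}.$$
Its response $y_i$ is a uniform sign independent of $O$ and of the features other than $J$, and $x_{iJ}=y_i\operatorname{sign}O_i$.

Condition on $J$, the coins, the responses, the algorithm's random choices, and all feature entries except those of column $J$ in rows with tails. Then $O$ is centered Gaussian with unit variances and
$$|\rho_{ii'}|\le\sigma^2\Big|N^{-1}\sum_Ux_i^Ux_{i'}^U\Big| .$$
The normalized sum has degree $k-1$ in the signs $x_{ij}x_{i'j}$, and has $L^2$ norm $N^{-1/2}$. Apply hypercontractivity with $q=CL$ and a union bound. With probability $0.99$, all correlations are at most
$$\rho=C\tau(L/s)^{(k-1)/2}.$$

Consider the reference law in which the $O_i$ are instead independent. Under it, the data are independent of $J$. So $J$ is retained with probability at most $5/9$. Its column is read more than $M=\lfloor60Q/p\rfloor$ times with probability at most $0.02$.

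The union of these two events has probability below $0.58$ under the reference law, and above $0.74$ under the actual law. Given the conditioning, it is determined by at most $M$ adaptively read coordinates of $O$. Lemma~\ref{lem:weak} gives $M\rho\sqrt L\ge c$, which is the claimed bound.

For the Gaussian design, multiply each sign by the absolute value of an independent standard normal variable. An algorithm can simulate these factors itself. The resulting Gaussian importance of each feature is at least $2^{-k}$ times its binary importance, so the bound carries over. \qed

\subsection{Proofs of Theorems~\ref{thm:ld} and~\ref{thm:sq}}

Identify a placement with the union of its blocks, and write $g_S=\sum_T\widehat g_S(T)x^T$. Each active feature lies in $a^{k-1}$ sets that take one feature from every block. Its importance is thus at least $a^{k-1}b^2(2a)^{-k}\ge\tau$.

Let $v_l=\sum_{|T|=l}\widehat g_S(T)^2$. Then $v_l=0$ for $l<k$, and $\sum_lv_l=b^2$. If two placements share at most $h$ features, then
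\begin{equation}\label{eq:overlap}
\sum_{|T|=l}|\widehat g_S(T)\,\widehat g_{S'}(T)|\le\min\{1,h/a\}^l\,v_l .
\end{equation}
Indeed, $\widehat g_S(T)$ depends only on how many elements $T$ takes from each block. Among sets with given such numbers, the fraction lying in $S\cap S'$ is at most $\min\{1,h/a\}^l$. Cauchy--Schwarz gives \eqref{eq:overlap}.

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Put $M=10Qs/p$. At most $p/(10s)$ columns are read more than $M$ times. Let $\mathcal G$ be the event that $S$ avoids them; it has probability at least $0.9$. For whole rows, take $M=Q/p$, so that no column is excluded.

Let $\Omega_i$ be the features read in row $i$, and reveal the responses of all rows touched. Given $\mathcal G$, the likelihood ratio against $\PP_0$ is
$$\E_S\prod_i\Big\{1+y_i\sum_{T\subset\Omega_i}\widehat g_S(T)x_i^T\Big\}.$$
Let $S,S'$ be independent placements conditioned on $\mathcal G$, and put $h=|S\cap S'|$. At most $hM$ rows read a feature of $S\cap S'$. For each of them, \eqref{eq:overlap} gives $\sum_{T\subset\Omega_i}|\widehat g_S(T)\widehat g_{S'}(T)|\le b^2(h/a)^k$. For other rows this sum is zero.

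A monomial of degree at most $r$ involves at most $r$ rows. So the nonconstant part of the likelihood ratio, up to degree $r$, has squared norm at most
$$\sum_{d=1}^r\frac1{d!}\,\E\Big(\frac{Mb^2h^{k+1}}{a^k}\Big)^d .$$
At least $0.9p\ge s^2$ columns are available, so $\PP(h\ge u)\le1/u!$ and $\E h^u\le(Cu)^u$. The sum is therefore at most $\sum_{d\ge1}(CM\tau r^k/s^{k-1})^d$. Under either hypothesis on $Q$, this is at most $0.01$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
\emph{Step 1: nearly disjoint placements.} We use the polynomial design of \citet{nw}. Choose a prime $q\in[p/(2s),p/s]$, so that $q\ge s$ and $q\ge\sqrt{p/2}$. Label $kaq$ of the columns by $[k]\times[a]\times\mathbb F_q$, through a uniformly random injection. Put $t=\lceil4L\rceil$. Each polynomial $P$ over $\mathbb F_q$ of degree below $t$ gives a placement with blocks $S_i=\{(i,u,P(u)):u\in[a]\}$. There are $q^t$ placements, and any two share at most $h=kt$ features. Choose $S$ uniformly among them.

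By \eqref{eq:range}, $hL/a\le1/4$. Put
$$m_*=\{b^2(hL/a)^k\}^{-1}\asymp s^{k-1}/(\tau L^{2k}),\qquad \delta=p^{-k-3}.$$
Split $g_S=\sum_{j\in S}g_{S,j}$, where $g_{S,j}=\sum_{T\ni j}\widehat g_S(T)x^T/|T|$.

\emph{Step 2: one function correlates with few placements.} Fix the labeling and a function $\chi:\{-1,1\}^p\to[0,1]$. Let $F_S$ denote either $g_S$, or $g_{S,j}$ for a fixed $j$. We claim that all but $\delta^{-2}$ placements satisfy
\begin{equation}\label{eq:few}
|\E_0\chi F_S|\le C(m_*^{-1/2}\,\E_0\chi+\delta).
\end{equation}
Take any $\delta^{-2}$ placements, and let $G$ be the average of their functions $\pm F_S$, with arbitrary signs. By \eqref{eq:overlap}, $\|G_l\|_2\le\sqrt{v_l}\,\{(h/a)^{l/2}+\delta\}$. Hypercontractivity with $\rho=1/L$ gives
$$\|\chi_l\|_2\le L^{l/2}(\E_0\chi)^{1/(1+\rho)}\le CL^{l/2}(\E_0\chi+\delta).$$
Use this bound on the terms containing $(h/a)^{l/2}$, and Cauchy--Schwarz on the rest. Summing over $l\ge k$,
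$$\E_0\chi G\le Cb\,(hL/a)^{k/2}(\E_0\chi+\delta)+\delta .$$
Choosing the signs to match those of $\E_0\chi F_S$ proves the claim.

\emph{Step 3: the effect on one query.} Fix a query, and let $\varphi(y,x)$ be its average over the rule's random choices. Replacing the query by one minus itself, assume that $\mu_0=\E_0\varphi\le1/2$. Under the placement $S$, its mean changes by $\Delta=\E_0(Y\varphi\,g_S)$.

Define $\varphi_j$ in the same way from the query times the indicator that feature $j$ is read. Then $\varphi-\varphi_j$ does not depend on $x_j$. Consequently
$$\Delta=\sum_{j\in S}\E_0(Y\varphi_j\,g_{S,j}).$$
Let $\nu$ be the expected number of features of $S$ that the rule reads under $\PP_0$, so that $\sum_{j\in S}\E_0\varphi_j\le\nu$. Apply \eqref{eq:few} to both expressions for $\Delta$, for each value of $y$. Outside at most $2(p+1)\delta^{-2}$ exceptional placements,
$$|\Delta|\le Cm_*^{-1/2}\min\{\mu_0,\nu\}+Cs\delta\le C\sqrt{\mu_0\min\{1,\nu\}/m_*}+Cs\delta .$$
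The likelihood ratio of a row is at least $1/2$, so the true mean $\mu$ satisfies $\mu(1-\mu)\ge\mu_0/8$. The null mean is therefore a valid answer whenever
\begin{equation}\label{eq:valid}
m\min\{1,\nu\}\le cm_*\qquad\text{and}\qquad m\le p^{k+1}.
\end{equation}

\emph{Step 4: the null run.} Suppose that the total price is always at most $Q=c'pm_*/s$, for a small constant $c'$. Run the method with null answers. Stop it before its price under $\PP_0$ exceeds $2Q$ or its number of queries exceeds $p^L$. This run is independent of $S$.

Each active feature is uniform on $[p]$. Hence the run retains all of $S$ with probability at most $1/2$. Also, with probability at least $0.9$, the sum of $m\nu$ over its subsamples is at most $20Qs/p$, which gives \eqref{eq:valid} for all of them. The probability that $S$ is exceptional for some query is at most $2(p+1)p^L\delta^{-2}q^{-t}=o(1)$.

When all null answers are valid, the null run is a possible true run. It is then not stopped early, because null prices are at most twice the true prices. So the method succeeds with probability at most $0.6+o(1)$, a contradiction.

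If instead every subsample has size at most $cm_*$, then \eqref{eq:valid} holds automatically. The same argument applies without the limit on price.
\end{proof}

\end{document}
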